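# THE BANDWIDTH RATIO OF STUDENTIZED CONFIDENCE BANDS UNDER HEAVY-TAILED ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract:** A simultaneous confidence band for the mean in heteroscedastic regression uses two bandwidths, $h$ for the mean and $\tilde h$ for the variance. For an equally spaced design, smooth mean and variance functions, and i.i.d. errors whose density has power tails of index $\nu$, we show that their ratio can decide whether the band covers. Take the quartic kernel, an undersmoothing $h=n^{-1/5+o(1)}$ and $2<\nu<5/2$. With the true variance function the coverage tends to zero. With the estimated one it tends to the nominal level when $1\le \tilde h/h\le c\log(nh)$ for some $c<16(\nu-2)/21$. Both ends of this window are sharp, and we find the limiting coverage across each of them. Ratios between 1 and $o(\log n)$ need only a moment of order above two. Parallel results hold for the band for the variance function.

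**Key words and phrases:** Bandwidth ratio, Gaussian extremes, heavy tails, heteroscedasticity, oracle, self-normalization.

## 1. Introduction

Simultaneous confidence bands (SCBs) for kernel estimators go back to Bickel and Rosenblatt (1973). Regression versions are due to Johnston (1982), Härdle (1989) and Eubank and Speckman (1993), among others. The usual argument has two steps. One proves a limit theorem with the variance known, and then substitutes an estimator so accurate that the limit is unchanged.

Cai, Liu, Wang and Yang (2019) follow this route in the model
$$Y_i=m(i/n)+\sigma(i/n)\varepsilon_i,\qquad 1\le i\le n, \tag{1.1}$$
where the $\varepsilon_i$ are i.i.d. with mean 0 and variance 1. Their band for $m$ is centered at a kernel estimator with bandwidth $h$. Its width comes from smoothing squared spline residuals with a second bandwidth $\tilde h$, chosen separately. For second-order kernels their moment condition asks for more than five moments, and the variance estimator is designed to imitate an oracle.

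The model itself asks for only two moments. We therefore ask which pairs $(h,\tilde h)$ give a correct band when the errors are heavy-tailed. For tails heavy enough to destroy the known-variance band, the answer is a window of ratios $\tilde h/h$, running from 1 to an explicit multiple of $\log n$. Inside the window, estimating the variance repairs the band.

The reason is geometric. A very large error puts a bump of width $h$ into the estimated mean, and widens the band over a stretch of width $\tilde h$. If $\tilde h<h$, the flanks of the bump are unprotected. If $\tilde h$ is much larger than $h$, the widening is too thin to cover the top. Failure begins before any bump can escape unaided, because some bumps sit on high excursions of the remaining noise. At that edge, clusters of several large errors can matter as much as single ones.

Several ingredients are known. Moment restrictions on the bandwidth of unstudentized kernel estimators appear in Einmahl and Mason (2005). Mikosch and Račkauskas (2010) showed that a single jump governs maximal increments of heavy-tailed random walks. That studentizing weakens moment conditions is a central theme of Shao (1997), Jing, Shao and Wang (2003) and Delaigle, Hall and Jin (2011). Recently Wu, Guo and Zhou (2026) gave Gaussian approximations for maxima of self-normalized sums under moments of order above two.

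In that theory the denominator is built from the same summands as the numerator, so there is no ratio to vary. To our knowledge, the window and the limits at its edges are new. We borrow the Cauchy–Schwarz treatment of large summands from Griffin and Kuelbs (1989) and Shao (1997), and the local analysis of Gaussian excursions from Pickands (1969).

Section 2 states the results, and Section 3 gives the decomposition behind them. Section 4 treats rule-of-thumb bandwidths. Proofs are in the Appendix.

## 2. Main Results

### 2.1 SCB for the mean function

Let $x_i=i/n$, $e_i=\sigma(x_i)\varepsilon_i$, and
$$w_i(x;h)=K\{(x_i-x)/h\}\Big/\sum\nolimits_lK\{(x_l-x)/h\}.$$
A *spline fit* is a least squares cubic spline with $N$ equally spaced knots, where $N\in[0.5n^{1/9},5n^{1/9}]$ may depend on the data. Let $\hat m_S$ be a spline fit to the $Y_i$, and put
$$\hat e_i=Y_i-\hat m_S(x_i),\qquad \hat m(x)=\sum\nolimits_iw_i(x;h)Y_i,\qquad \hat\sigma^2(x)=\sum\nolimits_iw_i(x;\tilde h)\hat e_i^2 .$$
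With $\|\cdot\|$ the $L^2$ norm and $\alpha\in(0,1)$, define
$$a=(2\log h^{-1})^{1/2},\quad C_K=\frac{\|K'\|^2}{\|K\|^2},\quad \ell_\alpha=-\frac{\log(1-\alpha)}2,\quad u(h)=a+\frac1a\log\frac{C_K^{1/2}}{2\pi\ell_\alpha}.$$
The band (4.2) of Cai et al. (2019) is
$$\hat m(x)\pm u(h)\|K\|(nh)^{-1/2}\hat\sigma(x),\qquad x\in[h,1-h]. \tag{2.1}$$
Let $P_n$ be the probability that it contains $m$ throughout. Let $P_n^o$ be the same probability with the true $\sigma$ in place of $\hat\sigma$. We use the following assumptions.

**(M1)** $m\in C^2[0,1]$, and $\sigma$ is positive and Lipschitz on $[0,1]$.

**(M2)** $K\in C^1(\mathbb R)$ is an even probability density vanishing outside $[-1,1]$. For some $k\ge1$, $K^{1/k}$ is concave on $[-1,1]$. The derivative $K''(0)$ exists and is negative.

**(M3)** The bandwidths are deterministic, $h=n^{-t+o(1)}$ with $t<1$, $nh^5\log n\to0$, and $n^{c_0-1}\le\tilde h\le n^{-c_0}$ for some $c_0>0$.

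**(T)** $\varepsilon_1$ has a density $f$ with $x^{\nu+1}f(\pm x)\to\nu A_\pm$ as $x\to\infty$, where $\nu>2$ and $0<A=A_++A_-<\infty$.

Assumption (T) covers standardized Student laws. Write
$$r=r_n=\tilde h/h,\qquad \kappa=K(0)/\|K\|^2,\qquad \gamma=-K''(0)/K(0).$$
The quartic kernel $15(1-x^2)_+^2/16$ satisfies (M2), with $\kappa=21/16$, $\gamma=4$ and $C_K=3$.

**Theorem 1.** *Assume (M1)–(M3) and $\mathrm E|\varepsilon_1|^q<\infty$ for some $q>2$. Then $P_n\to1-\alpha$ in each of the following cases:*

*(a) $r\ge1$ and $\limsup r/\log(nh)<(q-2)/\kappa$;*

*(b) $q>2/(1-t)$.*

Case (b) is the familiar situation in which the ratio is irrelevant. Case (a) allows any $q>2$ at any $t$. The next theorem describes the lower edge of the window, and the known-variance band. Put
$$\Lambda_n(r)=nA\left\{\frac{K(r)}{a\|K\|(nh)^{1/2}}\right\}^{\nu}.$$

**Theorem 2.** *Assume (M1)–(M3) and (T). Then $P_n^o=(1-\alpha)e^{-\Lambda_n(0)}+o(1)$. If $r\le1$, then*
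$$P_n=(1-\alpha)e^{-\Lambda_n(r)}+o(1).$$

Thus knowing the variance has the same effect as taking $r=0$. Let
$$\theta=(\nu-2)(1-t)/(2t),$$
so that $\Lambda_n(0)=h^{\theta-1+o(1)}$. The known-variance band fails when $\theta<1$, that is, when $\nu<2/(1-t)$. To describe the upper edge in this case, put
$$\mu_\pm=\frac{2\pi\nu A_\pm}{\gamma^{1/2}}\;nh\left\{\frac{K(0)}{n\tilde h}\right\}^{\nu/2}\frac{e^{\kappa r/2}}{\kappa r},$$
and define the polynomial
$$\Pi(\mu)=\sum_{0\le j<1/\theta}d_j\mu^j,\qquad d_j=\frac1{j!}\left(\frac{1-j\theta}{\theta}\right)^{j\nu/2}\frac{(1-j\theta+j\theta\gamma/C_K)^{1/2}}{1-j\theta}.$$

**Theorem 3.** *Assume (M1)–(M3) and (T) with $\nu<2/(1-t)$. If $r\ge1$, then*
$$P_n=(1-\alpha)^{\{\Pi(\mu_+)+\Pi(\mu_-)\}/2}+o(1).$$

The term $d_0=1$ is the Gaussian contribution. The $j$th term counts failures caused by $j$ neighboring large errors, of the same sign and nearly the same size, on top of a Gaussian excursion of height about $a(1-j\theta)^{1/2}$. The degree of $\Pi$ grows without bound as $\nu\downarrow2$.

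**Corollary 1.** *Assume (M1)–(M3) and (T) with $\nu<2/(1-t)$. Then $P_n^o\to0$. Moreover, $P_n\to1-\alpha$ if and only if*
$$K(r)=o\{n^{-1/\nu}(nh\log n)^{1/2}\}\quad\text{and}\quad \kappa r-(\nu-2)\log(nh)-(\nu+2)\log\log n\to-\infty .$$
*If $\limsup r<1$, or if the last expression tends to $+\infty$, then $P_n\to0$.*

For example, let $t=1/5$ and $2<\nu<5/2$. Then $\tilde h=h$ gives a correct band, while $\tilde h=0.99h$ and $\tilde h=h\log^2n$ both give limiting coverage zero.

### 2.2 SCB for the variance function

Let $\hat\sigma_S^2$ be a spline fit to the $\hat e_i^2$. For a third bandwidth $h_0$, let
$$\hat\sigma_0^2(x)=\sum\nolimits_iw_i(x;h_0)\{\hat e_i^2-\hat\sigma^2_S(x_i)\}^2.$$
The variance band of Cai et al. (2019) is
$$\hat\sigma^2(x)\pm u(\tilde h)\|K\|(n\tilde h)^{-1/2}\hat\sigma_0(x),\qquad x\in[\tilde h,1-\tilde h]. \tag{2.2}$$
Put $\varsigma^2=\operatorname{var}(\varepsilon_1^2)$, $X_i=(\varepsilon_i^2-1)/\varsigma$ and $\sigma_0=\varsigma\sigma^2$.

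**Theorem 4.** *Suppose that $m\in C^4[0,1]$, $\sigma^2\in C^2[0,1]$ is positive, $0<\varsigma<\infty$, and (M2) holds. Let $(\tilde h,h_0)$ satisfy (M3) in place of $(h,\tilde h)$, with $t\le1/2$. Then Theorems 1–3 and Corollary 1 hold for the coverage of $\sigma^2$ by (2.2), with $(X_1,\tilde h,h_0)$ in place of $(\varepsilon_1,h,\tilde h)$. Here $P_n^o$ refers to the band that uses $\sigma_0$.*

With $h_0=\tilde h$, any moment of $\varepsilon_1$ of order above four suffices. The moment condition of Cai et al. (2019) asks for more than ten. If $\varepsilon_1$ satisfies (T) with index $\nu>4$, then $X_1$ satisfies (T) with index $\nu/2$ and $A_-=0$. So for $t=1/5$ the window appears when $4<\nu<5$.

## 3. Error Decomposition

Assume (M1)–(M3) and $\mathrm E|\varepsilon_1|^q<\infty$ for some $q>2$. The letters $c,C$ denote positive constants that may change from line to line, and "w.h.p." means with probability tending to one.

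### 3.1 Gaussian noise and big errors

Let $M=nh$ and $s_i=i/M$, and rescale $x$ to $s=x/h\in\mathcal J=[1,h^{-1}-1]$. Distances to an index $i$ are measured from $s_i$. Define
$$U(s)=\frac{M^{1/2}\sum_iw_i(x;h)e_i}{\|K\|\sigma(x)},\qquad D^2(s)=\frac{\sum_iw_i(x;\tilde h)e_i^2}{\sigma^2(x)},\qquad T=\frac UD .$$

Fix a small $\delta>0$ and let $\tau=M^{1/2}n^{-\delta}$. Call $i$ *big* if $|\varepsilon_i|>\tau$. Let $\mathcal B$ be the set of big indices, and $p=P(|\varepsilon_1|>\tau)$. Put
$$g=\frac K{K(0)},\qquad b=(\kappa r)^{1/2},\qquad y_i=\frac{K(0)\varepsilon_i}{\|K\|M^{1/2}},\qquad v_i=\frac{y_i}b=\left\{\frac{K(0)}{n\tilde h}\right\}^{1/2}\varepsilon_i .$$
For a two-sided Brownian motion $W$, let $Z(s)=\|K\|^{-1}\int K(y-s)\,dW(y)$.

**Proposition 1.** *For every sufficiently small $\delta$, we have $Mp\le n^{-c}$ for large $n$. The errors and $W$ can be constructed, with $W$ independent of $(\varepsilon_i1\{i\in\mathcal B\})_{i\le n}$, so that the following hold w.h.p., uniformly in $s\in\mathcal J$.*

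*(a) At most $J$ big indices lie within distance 3 of $s$, where $J$ is a constant.*

*(b) $U(s)=Z(s)+\sum_{i\in\mathcal B}\{1+O(n^{-c})\}y_ig(s-s_i)+O(n^{-c})$.*

*(c) If $r\ge n^{-\delta}$, then*
$$D^2(s)=\{1+O(n^{-c})\}\Big[1+\chi(s)\sum\nolimits_{i\in\mathcal B}v_i^2g\{(s-s_i)/r\}\Big],$$
*where $1\le\chi\le2$, and $\chi=1$ on $[r,h^{-1}-r]$.*

*(d) $D(s)\ge1-n^{-c}$, and every subinterval of $\mathcal J$ of length $Cr$ contains a point at which $D\le1+n^{-c}$.*

Call a deterministic sequence $u=u(h)+o(1/a)$ a *level*. Every level satisfies
$$(2\pi h)^{-1}C_K^{1/2}e^{-u^2/2}\to\ell_\alpha. \tag{3.1}$$

**Proposition 2.** *There are levels $u_-$ and $u_+$ such that*
$$P(\sup\nolimits_{\mathcal J}|T|\le u_-)-o(1)\le P_n\le P(\sup\nolimits_{\mathcal J}|T|\le u_+)+o(1).$$
*The same holds for $P_n^o$ with $U$ in place of $T$.*

It therefore suffices to study $\sup|T|$ at an arbitrary level. Let
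$$T^*(s)=\frac{Z(s)+b\sum_{\mathcal B}v_ig(s-s_i)}{[1+\sum_{\mathcal B}v_i^2g\{(s-s_i)/r\}]^{1/2}} .$$
For $r\ge1$ we have $g(x)\le g(x/r)\le1$. If $j(s)$ big indices lie within distance 1 of $s$, the Cauchy–Schwarz inequality gives
$$T^*(s)^2\le Z(s)^2+j(s)b^2. \tag{3.2}$$
This remains true if every term in the numerator is replaced by its absolute value. For $r\le\log^2n$, w.h.p. no big index is within $2r+2$ of $0$ or $h^{-1}$, so $\chi$ plays no role. Since $\sup|Z|=O_p(a)$, Proposition 1 yields
$$\sup\nolimits_{\mathcal J}|T-T^*|=O_p(n^{-c})\qquad\text{if }1\le r\le\log^2n. \tag{3.3}$$

### 3.2 Clusters at the upper edge

Assume (T), $\theta<1$ and $b^2/a^2\to\theta$. Fix $\eta\in(0,\theta^{1/2})$, and call $i$ *large* if $|v_i|\ge\eta$. Large indices are big once $n$ is large.

For a nonempty index set $S$, write $v=(v_i)_{i\in S}$ and $R=(1+|v|^2)^{1/2}$. Let $E_S^\pm$ be the event that all $i\in S$ are large and
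$$\pm\Big\{Z(s)+b\sum\nolimits_Sv_ig(s-s_i)\Big\}>uR\quad\text{for some }s\text{ with }\max\nolimits_S|s-s_i|\le1 .$$
Put $E_S=E_S^+\cup E_S^-$ and $\mu=\mu_++\mu_-$. Set $d_j=0$ when $j\theta\ge1$.

**Proposition 3.** *In this setting, for every level and every fixed $j\ge1$,*
$$\sum\nolimits_{|S|=j}P(E_S)=\ell_\alpha d_j(\mu_+^j+\mu_-^j)+o(\mu^j).$$

## 4. Implementation

For data $V_1,\dots,V_n$ with least squares quartic polynomial $\hat Q$, let
$$\operatorname{rot}(V)=\left[\frac{35\sum_i\{V_i-\hat Q(x_i)\}^2}{n\sum_i\hat Q''(x_i)^2}\right]^{1/5}\log^{-1/2}n .$$
Cai et al. (2019) recommend $\hat h=\operatorname{rot}(Y)$ for the mean and $\operatorname{rot}(\hat e^2)$ for the variance. The second rule involves fourth powers of the residuals, so heavy tails push it above the window.

**Theorem 5.** *Assume (M1), and that the polynomial of degree at most four nearest to $m$ in $L^2[0,1]$ is not affine. Construct (2.1) with the quartic kernel and mean bandwidth $\hat h$.*

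*(a) If the variance bandwidth is any data-dependent value in $[\hat h,2\hat h]$, and $\mathrm E|\varepsilon_1|^q<\infty$ for some $q>2$, the coverage tends to $1-\alpha$.*

*(b) If the variance bandwidth is $\operatorname{rot}(\hat e^2)$, and (T) holds with $\nu<5/2$, the coverage tends to zero.*

Part (b) lies outside the assumptions of Cai et al. (2019) and contradicts none of their theorems. Part (a) shows that clipping the second bandwidth is enough to repair the band. All these results are asymptotic. Convergence may be slow when $\nu$ is near 2, and we make no finite-sample claim.

## Appendix

### A.1. Preliminaries

The process $Z$ is stationary. Its covariance satisfies $\Gamma(s)=1-C_Ks^2/2+o(s^2)$ and vanishes for $|s|\ge2$. Also $\operatorname{var}\{Z(s)-Z(s')\}\le C_K(s-s')^2$. By Bickel and Rosenblatt (1973), in the form of Proposition 4 of Cai et al. (2019), every level satisfies
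$$P(\sup\nolimits_{\mathcal J}|Z|\le u)\to1-\alpha. \tag{A.1}$$

Let $\bar\Phi$ be the standard normal tail. Rice's formula (Leadbetter, Lindgren and Rootzén (1983), Chapter 7) gives
$$P(\sup\nolimits_{[0,d]}Z>x)\le\bar\Phi(x)+d\,C_K^{1/2}e^{-x^2/2}/(2\pi).$$
Hence, for all real $x$ and $0<\lambda\le2a$,
$$P(\sup\nolimits_{[0,1]}Z^2>x)\le Ce^{-x/2}, \tag{A.2}$$
$$P(\sup\nolimits_{[0,1/a]}Z>x)\le C\lambda^{-1}e^{\lambda^2/2-\lambda x}. \tag{A.3}$$
For (A.3), bound $\bar\Phi(x)$ by Mills' inequality if $x\ge\lambda/2$, and by $e^{\lambda^2/8-\lambda x/2}$ otherwise.

A union bound over unit intervals, using (A.2), (3.1) and the independence in Proposition 1, shows that for each constant $C_1$,
$$P\{|Z(s)|>u-C_1\text{ at some }s\text{ within }\log^3n\text{ of a big index}\}\le Ce^{Ca}Mp\log^3n\to0. \tag{A.4}$$

**Lemma A.1** (Sakhanenko (1985); see Shao (1995)). *Let $k>2$, and let $\xi_1,\dots,\xi_n$ be independent and centered, with finite $k$th moments. They can be constructed together with independent centered normal variables $G_i$ of the same variances so that, for all $x>0$,*
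$$P\Big\{\max_{l\le n}\Big|\sum\nolimits_{i\le l}(\xi_i-G_i)\Big|>x\Big\}\le C_kx^{-k}\sum\nolimits_i\mathrm E|\xi_i|^k .$$

The next lemma is a version of the local lemma of Pickands (1969).

**Lemma A.2.** *Let $z\to\infty$, and let continuous functions $\phi_n$ converge uniformly to $\phi$ on $[-H,H]$. With $G$ standard normal,*
$$\frac{P\{Z(x/z)>z+\phi_n(x)/z\text{ for some }|x|\le H\}}{\bar\Phi(z)}\to\mathrm E\exp\max_{|x|\le H}\Big\{C_K^{1/2}Gx-\frac{C_Kx^2}2-\phi(x)\Big\}.$$

**Proof.** The process $B_n(x)=z\{Z(x/z)-\Gamma(x/z)Z(0)\}$ is independent of $Z(0)$. Its covariance tends to $C_Kxx'$, and its increments have variance at most $C_K(x-x')^2$. So it converges weakly in $C[-H,H]$ to $C_K^{1/2}Gx$, and $\sup|B_n|$ has uniformly sub-Gaussian tails.

The event in question is $Z(0)>z-\Xi_n/z$, where
$$\Xi_n=\max_{|x|\le H}\big[z^2-\{z^2+\phi_n(x)-B_n(x)\}/\Gamma(x/z)\big].$$
This converges in law to the maximum in the statement. Finally, $\bar\Phi(z-y/z)/\bar\Phi(z)\to e^y$ locally uniformly, and the ratio is at most $e^{2|y|}$ for $z\ge1$. Uniform integrability completes the proof. ∎

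The remaining two lemmas use the construction of Proposition 1.

**Lemma A.3.** *Let events $E_i\subset\{i\in\mathcal B\}$ be defined by a common rule from $y_i$ and $\{Z(s_i+x):|x|\le1\}$. Suppose $nP(E_1)\to\infty$. Then w.h.p. $E_i$ occurs for some $i\in[n/4,3n/4]$. For the least such $i$, w.h.p. no other big index is within distance 2, and*
$$\sup_{|s-s_i|\le1}\sum\nolimits_{l\in\mathcal B\setminus\{i\}}v_l^2g\{(s-s_l)/r\}\le n^{-c}.$$

**Proof.** As $s_i$ ranges over a unit interval, the events that $E_i$ occurs and $i$ is the only big index in the interval are disjoint. Their union has probability at least $\{1-o(1)\}MP(E_1)$. Intervals separated by gaps of length 4 are independent. So the chance that no $E_i$ occurs is at most $\exp\{-cnP(E_1)\}$.

Condition on $Z$ and on the least index $i$. For $l\ne i$, the law of $\varepsilon_l1\{l\in\mathcal B\}$ is its original law conditioned on an event of probability at least $1-p$. So another big index lies within distance 2 with probability $O(Mp)$. This also settles the display for $r\le1$. For $r>1$, the supremum has expectation at most $C\,\mathrm E\varepsilon_1^21\{|\varepsilon_1|>\tau\}\le C\tau^{2-q}$. ∎

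**Lemma A.4.** *If $r<n^{-\delta}$ and $\max_i|y_i|=O_p(a)$, then $\sup|T|=\sup|U|+O_p(n^{-c})$.*

**Proof.** By the inequalities of Dudley and Borell, the largest oscillation of $Z$ over subintervals of $\mathcal J$ of length $Cn^{-\delta}$ is $O_p(n^{-\delta}\log n)$. By Proposition 1(a,b), that of $U$ is $O_p(n^{-c})$, and $\sup|U|=O_p(a)$. Now apply Proposition 1(d). ∎

### A.2. Proofs of the Propositions

**Proof of Proposition 1.** Markov's inequality gives $Mp\le CM^{1-q/2}n^{q\delta}\le n^{-c}$. The chance that some interval of length 6 holds more than $J$ big indices is at most $n(CMp)^J$. This proves (a).

Let $\xi_i$ be i.i.d. with the law of $\varepsilon_1$ given $|\varepsilon_1|\le\tau$. Draw $\mathcal B$ and the big errors independently of the $\xi_i$, and set $\varepsilon_i=\xi_i$ for $i\notin\mathcal B$. Then $|\mathrm E\xi_1|\le C\tau^{1-q}$ and $|\operatorname{var}\xi_1-1|\le C\tau^{2-q}$.

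Apply Lemma A.1, with $k>2/\delta$, to the standardized $\xi_i$. This gives a Brownian motion $W$, independent of the big errors, such that the $l$th partial sum is within $O_p(n^{1/k}\tau)$ of $M^{1/2}W(l/M)$, uniformly in $l$.

Consider sums over intervals of length at most 3, divided by $M^{1/2}$. Uniformly over such intervals:

- undoing the standardization costs $O_p(M^{1/2}\tau^{1-q}+\tau^{2-q}\log n)$;
- deleting the big indices costs at most $Jn^{-\delta}$;
- discretizing $W$ costs $O_p(M^{-1/2}\log n)$.

All of these are $O_p(n^{-c})$. Summation by parts shows that w.h.p.
$$\Big|M^{-1/2}\sum_{i\notin\mathcal B}\phi(s_i)\varepsilon_i-\int\phi\,dW\Big|\le n^{-c}\,\mathrm{TV}(\phi),\qquad\Big|\int\phi\,dW\Big|\le\mathrm{TV}(\phi)\log n. \tag{A.5}$$
Here TV is total variation. The bounds hold simultaneously for all continuous $\phi$ supported in a subinterval of $[0,h^{-1}]$ of length at most 3, and the second also holds on $[-1,h^{-1}+1]$.

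The function $\phi(y)=K(y-s)\sigma(hy)/\sigma(hs)$ differs from $K(y-s)$ by a function of total variation $O(h)$. Also $\sum_lK(s_l-s)=M+O(1)$. This proves (b).

Now let $\tilde M=n\tilde h$, and let $\tau'$ satisfy $n^{c}\le\tau'^2\le n^{-c}\tilde M$. The variables $\varepsilon_i^21\{|\varepsilon_i|\le\tau'\}$ are bounded by $\tau'^2$, have variance at most $\tau'^2$, and have mean $1-O(\tau'^{2-q})$. Apply Bernstein's inequality to all runs of at most $C\tilde M$ consecutive indices, and sum by parts. This gives
$$\sup_x\Big|\sum\nolimits_iw_i(x;\tilde h)\varepsilon_i^21\{|\varepsilon_i|\le\tau'\}-1\Big|=O_p(n^{-c}). \tag{A.6}$$
Where the weight is positive, $\sigma(x_i)/\sigma(x)=1+O(\tilde h)$ and
$$w_i(x;\tilde h)=\{1+O(\tilde M^{-1})\}\frac{\chi(s)K\{(s-s_i)/r\}}{\tilde M},\qquad \frac1{\chi(s)}=\int_{-s/r}^{(1/h-s)/r}K .$$
Taking $\tau'=\tau$ proves (c).

For (d), take $\tau'=\tilde M^{1/2}n^{-\delta}$. The lower bound follows from (A.6). So does the upper bound, at any point whose $\tilde h$-window contains no error above $\tau'$. Points spaced $3r$ apart have disjoint windows, each containing such an error with probability at most $C\tilde M\tau'^{-q}\le n^{-c}$. Hence, for a large constant $J'$, w.h.p. no $J'$ consecutive windows all contain one. ∎

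**Proof of Proposition 2.** Let $\|\cdot\|_n$ be the empirical $L^2$ norm. Each spline $\phi$ is cubic on intervals that contain about $n/N$ design points. Therefore
$$\|\phi\|_\infty\le CN^{1/2}\|\phi\|_n,\qquad \|\phi'\|_\infty\le CN\|\phi\|_\infty.$$
For $m\in C^k$ with $k\in\{2,4\}$, some spline approximates $m$ within $CN^{-k}$ and $m'$ within $CN^{1-k}$ (de Boor (2001)).

For each $N$, the projection of $(e_i)$ on the spline space has expected squared empirical norm $O(N/n)$. Summing over the permitted $N$ shows that the largest of these norms is $O_p(n^{-7/18})$. Hence $\psi=\hat m_S-m$ satisfies
$$\|\psi\|_\infty=O_p(n^{-1/6})\ \ (k=2);\qquad \|\psi\|_\infty=O_p(n^{-1/3}),\ \ \|\psi'\|_\infty=O_p(n^{-2/9})\ \ (k=4). \tag{A.7}$$

Minkowski's inequality gives $|\hat\sigma(x)-\sigma(x)D(s)|\le\|\psi\|_\infty$. By Proposition 1(d), this is a relative error of $O_p(n^{-1/6})$. The bias of $\hat m$ on $[h,1-h]$ is $O(h^2+n^{-1})$, and $M^{1/2}(h^2+n^{-1})=o(1/a)$ by (M3). Both errors can be absorbed into the level. ∎

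**Proof of Proposition 3.** Let $\rho_\pm=MA_\pm\{K(0)/(n\tilde h)\}^{\nu/2}$ and $\rho=\rho_++\rho_-$, so that
$$\mu_\pm=2\pi\nu\rho_\pm e^{b^2/2}/(\gamma^{1/2}b^2).$$
By (T), uniformly in $x\ge\eta$, the density of $v_i$ at $\pm x$ is
$$M^{-1}\{\rho_\pm+o(\rho)\}\nu x^{-\nu-1}. \tag{A.8}$$

*Step 1: a dominating bound.* Fix $S$ and condition on $v$. Let $\mathbf g=(g(s-s_i))_{i\in S}$, and let $\mathbf 1$ be the vector of ones. The event $E_S^+$ requires $Z(s)>L(s)=uR-b\langle v,\mathbf g\rangle$. Put
$$\lambda=u/R,\qquad \omega=v/R,\qquad \zeta=u\omega-b\mathbf 1.$$
Since $R^{-2}=1-|\omega|^2$,
$$2\lambda L(s)-\lambda^2=u^2-jb^2+b^2(j-|\mathbf g|^2)+|u\omega-b\mathbf g|^2. \tag{A.9}$$
By (M2), $1-g(x)^2\ge\max[\{1-g(x)\}^2,cx^2]$ for $|x|\le1$. So (A.9) is at least
$$u^2-jb^2+cb^2\{V+j(s-\bar s)^2\}+|\zeta|^2/4,$$
where $\bar s$ is the average of the $s_i$, $i\in S$, and $V=\sum_S(s_i-\bar s)^2$.

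Apply (A.3) on consecutive intervals of length $1/a$. For $H\ge0$, the conditional probability of an exceedance with $|s-\bar s|\ge H/a$ is at most
$$C(R/a)\exp\{-(u^2-jb^2)/2-cb^2V-|\zeta|^2/8-cH^2\}. \tag{A.10}$$
We have $\sum_{|S|=j}e^{-cb^2V}\le Ch^{-1}M^ja^{1-j}$ and $\rho e^{b^2/2}\le Ca^2\mu$. By (3.1) and (A.8), a region $\mathcal V\subset\{\min_i|v_i|\ge\eta\}$ thus contributes to $\sum_SP(E_S^+)$ at most
$$C\mu^ja^j\int_{\mathcal V}Re^{-|\zeta|^2/8}\prod\nolimits_i|v_i|^{-\nu-1}dv. \tag{A.11}$$

*Step 2: negligible regions.* The region $|\zeta|>a^{1/2}$ contributes $o(\mu^j)$. It contains every $v$ with a negative coordinate. Together with the symmetric statement for $E_S^-$, this shows that $\sum_SP(E_S^+\cap E_S^-)=o(\mu^j)$.

On $|\zeta|\le a^{1/2}$, each $\omega_i\to\theta^{1/2}$ uniformly. Also $dv=R^{j+2}u^{-j}d\zeta$. So (A.11) is at most
$$C\mu^j\int R^{3-j\nu}e^{-|\zeta|^2/8}d\zeta,$$
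where the integral is over the values of $\zeta$ in this region with $|\omega|<1$.

If $j\theta\ge1$, then $j\ge2$ and $j\nu>3$, and $R\to\infty$ uniformly on this possibly empty set. This proves the proposition in that case.

*Step 3: the case $j\theta<1$.* Now $R$ is bounded on the region. By (A.10) and Step 2, it suffices to find the asymptotics for bounded $\zeta$, $b^2V$ and $a(s-\bar s)$, and then let the bounds grow.

Put $z=(u^2-jb^2)^{1/2}$. Then $R=u/z+o(1)$ and $v_i=b/z+o(1)$. Let $L_0=uR-b\langle v,\mathbf 1\rangle$, which is positive. Since $L_0-\lambda=\langle v,\zeta\rangle$, identity (A.9) with $\mathbf g=\mathbf 1$ gives
$$L_0^2=z^2+|\zeta|^2+\langle v,\zeta\rangle^2 .$$
As $1-g(x)\sim\gamma x^2/2$ near zero, it follows that
$$z\{L(\bar s+x/z)-z\}=\tfrac12\big\{|\zeta|^2+(b/z)^2\langle\mathbf 1,\zeta\rangle^2+\gamma b^2V+j\gamma(b/z)^2x^2\big\}+o(1).$$
For $\beta>0$,
$$\mathrm E\exp\max_x\{C_K^{1/2}Gx-(C_K+\beta)x^2/2\}=(1+C_K/\beta)^{1/2}.$$
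Lemma A.2 and (A.10) therefore give
$$P(E_S^+\mid v)\sim\bar\Phi(z)\Big(1+\frac{C_Kz^2}{j\gamma b^2}\Big)^{1/2}\exp\Big[-\tfrac12\big\{|\zeta|^2+(b/z)^2\langle\mathbf 1,\zeta\rangle^2+\gamma b^2V\big\}\Big].$$

It remains to collect three factors.

- By (A.8) and the Jacobian, the density of $\zeta$ is $[M^{-1}\{\rho_++o(\rho)\}\nu(z/b)^{\nu+1}]^j(u/z)^{j+2}u^{-j}$.
- The Gaussian integral over $\zeta$ equals $(2\pi)^{j/2}z/u$.
- By Riemann summation, $\sum_{|S|=j}e^{-\gamma b^2V/2}\sim h^{-1}M^jj^{1/2}\{2\pi/(\gamma b^2)\}^{(j-1)/2}/j!$. Here we used that, for fixed first point, $V$ is a quadratic form of determinant $1/j$ in the offsets of the others.

Multiplying, and using $\bar\Phi(z)\sim(2\pi)^{-1/2}z^{-1}e^{-z^2/2}$, we obtain
$$\sum_{|S|=j}P(E_S^+)=\frac{e^{-u^2/2}}{2\pi h}\cdot\frac{\{\mu_+(z/b)^\nu\}^j}{j!}\cdot\frac{u(C_Kz^2+j\gamma b^2)^{1/2}}{z^2}+o(\mu^j).$$
By (3.1) and $z^2/a^2\to1-j\theta$, this is $\ell_\alpha d_j\mu_+^j+o(\mu^j)$. The events $E_S^-$ are symmetric. ∎

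### A.3. Proofs of the Theorems

It suffices to prove each limit along a further subsequence of an arbitrary subsequence. We use this to separate cases.

**Proof of Theorem 1.** (a) For small $\delta$, the hypothesis gives
$$Mp\,e^{b^2/2}\le CM^{1-q/2}n^{q\delta}e^{\kappa r/2}\to0.$$
By (3.2), (A.2) and a union bound over unit intervals,
$$P\{|T^*(s)|>u\text{ for some }s\text{ with }j(s)\ge1\}\le Ch^{-1}e^{-u^2/2}\sum\nolimits_{j\ge1}(CMp\,e^{b^2/2})^j\to0 .$$
Where $j(s)=0$ we have $|T^*|\le|Z|$. By (A.4), w.h.p. $T^*=Z$ wherever $|Z|>u$. So the events $\{\sup|T^*|>u\}$ and $\{\sup|Z|>u\}$ agree w.h.p. Now apply (3.3), (A.1) and Proposition 2.

(b) For small $\delta$ we have $np\to0$, so $\mathcal B$ is empty w.h.p. Use Proposition 1(b,c) if $r\ge n^{-\delta}$, and Proposition 1(b) with Lemma A.4 otherwise. ∎

**Proof of Theorem 2.** We first show that, for $0<r\le1$ and each $\eta>0$,
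$$g(x)\le(1+\eta)g(r)+C_\eta\,g(x/r)\qquad\text{for all }x. \tag{A.12}$$
For $|x|\ge r$ this follows from monotonicity. For $0\le x<r$, let $\varphi=g^{1/k}$. Concavity, $\varphi(1)=0$ and $1-r+x\ge x/r$ give
$$\varphi(x)-\varphi(r)\le\varphi(1-r+x)\le\varphi(x/r).$$
Raising $\varphi(x)\le\varphi(r)+\varphi(x/r)$ to the power $k$ yields (A.12).

Let $n^{-\delta}\le r\le1$. By Proposition 1(c), $|y_i|g\{(s-s_i)/r\}/D(s)\le2b\le2\kappa^{1/2}$ for big $i$. Hence w.h.p.
$$|T(s)|\le|Z(s)|+(1+2\eta)g(r)\sum\nolimits_{i\in\mathcal B,\,|s-s_i|\le1}|y_i|+C_\eta . \tag{A.13}$$
We treat the known-variance band at the same time, by setting $D=1$ and $r=0$. Then (A.13) is immediate. Suppose that $\Lambda_n(r)\to\Lambda\in[0,\infty]$.

*Case $\Lambda<\infty$.* Call $i$ *exposed* if $g(r)|y_i|>1$. Exposed indices are big, and their expected number is $O(a^\nu)$. Except with probability $O\{a^\nu(Mp+h+e^{-a/2})\}=o(1)$, each is farther than 2 from every other big index and from the ends of $\mathcal J$, and has $|Z|\le a^{1/2}$ within distance 1. There are now three kinds of points.

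1. Within distance 1 of an exposed $i$, the supremum of $|T|$ is at most $(1+2\eta)g(r)|y_i|+2a^{1/2}$, by (A.13). Evaluating at $s_i+r$ shows that it is at least $(1-\eta)g(r)|y_i|-2a^{1/2}$.
2. At other points within distance 1 of a big index, $|T|\le|Z|+C$. By (A.4), w.h.p. both $|T|$ and $|Z|$ stay below $u-1$ there.
3. At all remaining points, $T=Z+O(n^{-c})$.

So for small $\eta$, up to events of vanishing probability, $\{\sup|T|\le u\}$ lies between the two events
$$\{\sup|Z|\le u\mp n^{-c}\}\cap\{\max\nolimits_ig(r)|y_i|\le(1\mp3\eta)a\}.$$
By independence and (A.1), their probabilities tend to $(1-\alpha)\exp\{-\Lambda(1\mp3\eta)^{-\nu}\}$. Let $\eta\downarrow0$.

*Case $\Lambda=\infty$.* Apply Lemma A.3 with
$$E_i=\{g(r)|y_i|>3a,\ \sup\nolimits_{|s-s_i|\le1}|Z(s)|\le a\}.$$
For the selected index, $|T(s_i+r)|\ge\{2-o(1)\}a$. So the coverage tends to zero.

Finally let $0<r<n^{-\delta}$, so that $\Lambda_n(r)\sim\Lambda_n(0)$. If $\Lambda<\infty$, Lemma A.4 reduces the claim to the known-variance case. If $\Lambda=\infty$, use the same $E_i$, and evaluate $T$ at the point within $Cr$ of $s_i$ supplied by Proposition 1(d). ∎

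**Proof of Theorem 3.** Suppose that $b^2/a^2\to\beta\in[0,\infty]$. Note that $\theta a^2\sim(\nu-2)\log M$ and
$$2\log\mu=\kappa r-(\nu-2)\log M-(\nu+2)\log r+O(1). \tag{A.14}$$
If $\beta<\theta$, then $\mu\to0$, and Theorem 1(a) applies with $q$ close to $\nu$. If $\beta>\theta$, then $\mu\to\infty$. Two cases remain.

*Case 1: $\mu\to\infty$.* Since $d_1>0$, we must show that $P_n\to0$. We apply Lemma A.3 with the following events.

- If $\beta=\theta$, take $E_i=E_{\{i\}}$ at the level $u+a^{-2}$. Proposition 3 gives $nP(E_i)\to\infty$.
- If $\theta<\beta<\infty$, choose $z_0>0$ with $1-\beta<z_0^2<1-\theta$. The function $(z_0+\beta^{1/2}x)/(1+x^2)^{1/2}$ has maximum $(z_0^2+\beta)^{1/2}>1$. It therefore exceeds 1 on a nondegenerate compact interval $I\subset(0,\infty)$. Take $E_i=\{|v_i|\in I,\ \operatorname{sign}(v_i)Z(s_i)>z_0a\}$. Then $nP(E_i)=h^{\theta+z_0^2-1+o(1)}\to\infty$.
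- If $\beta=\infty$, take $E_i=\{2a\le|y_i|\le3a,\ y_iZ(s_i)>0\}$. Then $nP(E_i)=h^{\theta-1+o(1)}\to\infty$, and $v_i=o(1)$ on $E_i$.

In each case Lemma A.3 and Proposition 1(b,c) show that w.h.p. $|T|>u$ somewhere within distance 1 of the selected index.

*Case 2: $\beta=\theta$ and $\mu$ is bounded.* By (3.3) we may work with $T^*$. We first rule out an exceedance at a point $s$ that has a big index $l\notin S$ within distance $r$, where $S$ is the set of large indices within distance 1 of $s$.

With $j=|S|\le J$, the argument for (3.2) gives
$$|T^*(s)|\le\{Z(s)^2+jb^2\}^{1/2}+Jb\eta .$$
For small $\eta$, an exceedance therefore forces $Z(s)^2>u^2-jb^2-2Jub\eta$. Sum (A.2) over unit intervals, sets $S$ and indices $l$. The probability of such an exceedance is at most
$$o(1)+Ch^{-1}e^{-u^2/2}\,rMp\,e^{Jub\eta}\sum\nolimits_{j=0}^J(C\rho e^{b^2/2})^j .$$
Here $\rho e^{b^2/2}=O(a^2)$ and $ub=O(\log n)$. So the bound tends to zero once $\eta$ is small enough.

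Let
$$F(u)=\{\sup\nolimits_{\mathcal J}|Z|>u\}\cup\bigcup\nolimits_{1\le|S|\le J}E_S .$$
At every remaining exceedance, the denominator of $T^*$ lies between $R(1-Cr^{-2})$ and $R$, with $R=1$ if $S$ is empty. So w.h.p. $\sup|T^*|>u$ implies $F(u')$, where $u'=u(1-Cr^{-2})$ is again a level.

Conversely, the probability that some $E_S$ occurs with another big index within $r+1$ of $S$ is at most $CrMp\sum_SP(E_S)$. This tends to zero by Proposition 3. With (A.4), and the absence of big indices near the ends, it follows that w.h.p. $F(u)$ implies $\sup|T^*|>u$. It remains to compute $P\{F(u)\}$.

Cut $\mathcal J$ into blocks of length $\log n$, separated by gaps of length 4. For a block $B$, let $G_B=\{\sup_B|Z|>u\}$, and let $F_B$ be the union of the $E_S$ with $S$ inside $B$. By (A.2), Gaussian exceedances outside the blocks have probability $o(1)$. By translation invariance, sets $S$ not inside a block carry a fraction $o(1)$ of $\sum_SP(E_S)$.

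The events $G_B\cup F_B$ are independent, and their probabilities tend to zero uniformly. In particular, (A.1) gives $\sum_BP(G_B)\to2\ell_\alpha$. Moreover,
$$P(G_B\cap F_B)\le CP(G_B)Mp\log n,\qquad P(F_B)=\{1-o(1)\}\sum\nolimits_{S\text{ inside }B}P(E_S).$$
The second relation holds because the events that $E_S$ occurs and $B$ contains no big index outside $S$ are disjoint. Hence
$$1-P\{F(u)\}=\exp\Big\{-2\ell_\alpha-\sum\nolimits_{1\le|S|\le J}P(E_S)\Big\}+o(1).$$
We may take $J\ge1/\theta$. By Proposition 3 the exponent is $-\ell_\alpha\{\Pi(\mu_+)+\Pi(\mu_-)\}+o(1)$, and $e^{-2\ell_\alpha}=1-\alpha$. ∎

**Proof of Corollary 1.** The first condition says that $\Lambda_n(r)\to0$, and it is automatic for $r\ge1$. The second is automatic for $r\le1$.

For $r\ge1$, compare the second expression with (A.14). If $b^2/a^2\to\theta$, they differ by $O(1)$. If $b^2/a^2$ has any other limit, they diverge in the same direction. Now apply Theorems 2 and 3. ∎

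**Proof of Theorem 4.** The variables $e_i^2=\sigma^2(x_i)+\sigma_0(x_i)X_i$ follow model (1.1), with (M1) satisfied. So only Proposition 2 needs checking. With $\psi$ as in (A.7), put
$$\Delta_i=\hat e_i^2-e_i^2=\psi(x_i)^2-2\psi(x_i)e_i.$$
Kolmogorov's inequality gives $\max_l|\sum_{i\le l}e_i|=O_p(n^{1/2})$. By (A.7) and summation by parts,
$$\sup_x\Big|\sum\nolimits_iw_i(x;\tilde h)\Delta_i\Big|=O_p\{n^{-2/3}+n^{1/6}/(n\tilde h)\}=O_p\{n^{-c}(n\tilde h)^{-1/2}\},$$
because $t\le1/2$. So the center of the band is perturbed negligibly.

Next, $\|\Delta\|_n=O_p(n^{-1/3})$, so the spline fit to the $\Delta_i$ is uniformly $O_p(n^{-5/18})$. Applying (A.7) to the $e_i^2$ then gives $\|\hat\sigma_S^2-\sigma^2\|_\infty=O_p(n^{-1/6})$. Thus, uniformly in $i$,
$$|\hat e_i^2-\hat\sigma_S^2(x_i)-\sigma_0(x_i)X_i|\le O_p(n^{-1/6})(1+|X_i|).$$
By Minkowski's inequality and Proposition 1(d), the width has relative error $O_p(n^{-1/6})$. ∎

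**Proof of Theorem 5.** The coefficients of the quartic fit to the $Y_i$ converge at rate $n^{-1/2}$. Since $q>2$, also $n^{-1}\sum e_i^2=\int\sigma^2+O_p(n^{-c})$. Hence $\hat h=h\{1+O_p(n^{-c})\}$, where $h=C_0n^{-1/5}\log^{-1/2}n$ for a constant $C_0>0$. Carry out the construction of Section 3 with this $h$.

As $K'$ is Lipschitz, $K(\cdot\,h/\hat h)-K$ has total variation $O_p(n^{-c})$. By (A.5), Proposition 1(b) holds for $\hat h$, with $g\{(s-s_i)h/\hat h\}$ in the big terms. The bias bound is unchanged. The level and the endpoints of $\mathcal J$ move by $O_p(n^{-c})$, which does not affect (A.1), in view of (A.2).

(a) The proof of (A.6) bounds partial sums. It therefore holds simultaneously for all variance bandwidths in $[h/2,3h]$, and so does Proposition 1(c). At points with no big index within distance 3, $T=Z+O(n^{-c})$. At other points, the argument for (3.2) gives $|T|\le|Z|+C$, since the bandwidth ratio lies in $[1,2]$. The claim follows from (A.4), (A.1) and the proof of Proposition 2.

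(b) The quartic fit to the $\hat e_i^2$ has coefficients $O_p(1)$, because $n^{-1}\sum\hat e_i^2=O_p(1)$. Its residual sum of squares is at least $\{\max_i\hat e_i^2-O_p(1)\}^2$, and $\max_i\hat e_i^2$ has exact order $n^{2/\nu}$ in probability. As $\nu<5/2$, w.h.p. $\operatorname{rot}(\hat e^2)\ge n^{-2/25}$.

Apply Lemma A.3 with $E_i=\{|y_i|>a^2\}$. At the selected index, $|U(s_i)|\ge a^2/2$ w.h.p., and $\varepsilon_i^2=O_p(Ma^4)$. For every variance bandwidth above $n^{-2/25}$, w.h.p.
$$\hat\sigma^2(x_i)\le C\Big\{1+n^{-23/25}\varepsilon_i^2+\max_{k\ge1}k^{-1}\sum\nolimits_{0<|l-i|\le k}\varepsilon_l^2\Big\}.$$
Given the selected index, the other $|\varepsilon_l|$ are independent and stochastically no larger than $|\varepsilon_1|$. By the strong law of large numbers, the right side is $O_p(1)$. So on the scale of $U$ the half-width at $x_i$ is $O_p(a)$, and w.h.p. the band misses $m(x_i)$. ∎
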